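# Multi-Layer Convolutional Sparse Modeling: The Limits of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Layer Convolutional Sparse Coding (ML-CSC) model describes a signal through a chain of sparse representations linked by incoherent dictionaries. Its guarantees are stated for any number of layers, but how many layers do their hypotheses leave room for? We study this question for signals of length $N$, assuming that each layer at least doubles the number of channels and that every atom is used by some signal. Under the dictionary sparsity condition of Sulam et al., the maximal depth is $\log\log N+O(1)$. Once atoms may cancel each other, the depth is still bounded in terms of $N$, but the best bound grows like the Ackermann function. Such depths occur only at the edge of the coherence condition: if it holds with a margin $\epsilon$, the depth is $O(N^4\log(N/\epsilon))$, and both a power of $N$ and the logarithm of $1/\epsilon$ are necessary. This bound follows from a rigidity theorem for sparse coding whose constants depend on neither the sparsity level nor the number of atoms.

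## I. Introduction

Sparse modeling rests on a balance between two properties of a dictionary. Redundancy gives a signal many atoms to choose from, while incoherence makes the choice unique and stable. For a single dictionary, the price of having both is well understood.

The ML-CSC model of Papyan, Romano and Elad [2] asks for this balance many times over, since the representation produced by each layer is the signal of the next. This construction interprets the forward pass of a convolutional network as a pursuit algorithm, and it has led to a sizable theory of recovery and learning [1], [4]–[7]. Throughout that theory, the number of layers is a free parameter.

Sulam, Papyan, Romano and Elad [1] drew attention to the fact that nested sparsity constraints may have no nontrivial solution. They gave a sufficient condition for the model to be populated, based on sparse dictionaries, and analyzed pursuit under a Non Vanishing Support (N.V.S.) property that forbids cancellations between atoms. There is a tension here. The atoms must be sparse for the model to contain signals, and they must be spread out for it to be identifiable. To our knowledge, the effect of this tension on depth has not been examined. We address the following questions:

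1. How many layers are compatible with the sparsity and N.V.S. assumptions of [1]?
2. If cancellations are allowed, can the model be arbitrarily deep?
3. How does the answer depend on the slack in the coherence condition?

Our tools come from lower bounds for sparse matrices [8], packing bounds in learning theory [13], and the study of long descending chains [10]–[12].

Section II fixes the setting. Section III treats models without cancellations, and Section IV treats the general case and contains the main result. Section V concludes. All proofs are in the Appendix.

## II. Background

### A. Multi-layer CSC

We consider periodic one-dimensional signals of length $N$ and convolutions with stride one. Put $m_0=1$ and $M_i=Nm_i$. The dictionary $D_i\in\mathbb R^{M_{i-1}\times M_i}$ consists of all cyclic shifts of $m_i$ unit-norm filters, each covering $n_i\le N$ consecutive positions and $m_{i-1}$ channels. Its coherence $\mu(D_i)$ is the largest absolute inner product of two different atoms.

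A *stripe* of layer $i$ is the set of atoms at $2n_i-1$ cyclically consecutive positions. All atoms that overlap a given one lie in the stripe centered on it. The largest number of non-zeros of $\gamma$ in a stripe is denoted by $\|\gamma\|^s_{0,\infty}$.

**Definition 1** (ML-CSC model [1], [2]). A signal $x=\gamma_0$ belongs to $\mathcal M_\lambda$ if there are $\gamma_1,\dots,\gamma_L$ with
$$\gamma_{i-1}=D_i\gamma_i,\qquad \|\gamma_i\|^s_{0,\infty}\le\lambda_i,\qquad 1\le i\le L.$$

### B. Proper models

Any model can be lengthened by appending identity layers, and a layer can be made to look redundant by adding atoms that no signal uses. We exclude both devices.

**Definition 2** (Proper model). A model is *proper* if the following hold for every layer $i$.

- *Redundancy:* $m_i\ge2m_{i-1}$.
- *Incoherence:* $\lambda_i$ is an integer with $2\le\lambda_i<\frac12\left(1+\frac1{\mu(D_i)}\right)$.
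- *No idle atoms:* every atom of $D_i$ has a non-zero coefficient in the representation $\gamma_i$ of some $x\in\mathcal M_\lambda$.

A model has *margin* $\epsilon\in(0,1]$ if $(2+\epsilon)\lambda_i\le1+1/\mu(D_i)$ for all $i$.

The upper bound on $\lambda_i$ is the layer-wise hypothesis of [2] and of [1, Theorems 6 and 7]. It makes the representations $\gamma_i(x)$ unique. We require $\lambda_i\ge2$ because for $\lambda_i=1$ it would only say that no two atoms are parallel.

Let $L^*(N,\epsilon)$ be the supremum of the depths of proper models with margin $\epsilon$. We write $L^*(N,0)$ when no margin is required. No upper limit is placed on the widths $m_i$.

Logarithms are to base 2, and $c,C$ denote positive absolute constants that may change between statements. With superscripts denoting iteration, let
$$F_0(k)=k+1,\qquad F_{p+1}(k)=F_p^{\,k+1}(k),\qquad A(p)=F_p(p).$$
Here $F_2$ is exponential and $F_3$ is a tower of exponentials. The Ackermann function $A$ eventually exceeds every primitive recursive function.

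## III. Depth Without Cancellations

### A. Sparse dictionaries

Let $\|D\|_0$ be the largest number of non-zeros in an atom of $D$. The Dictionary Sparsity Condition of [1, Lemma 3] is
$$\|D_i\|_0\le\frac{\lambda_{i-1}}{c_i\lambda_i},\qquad c_i=\Big\lceil\frac{2n_{i-1}-1}{n_i}\Big\rceil,\qquad 1<i\le L.\tag{1}$$
It ensures that every sufficiently sparse $\gamma_L$ generates a signal in the model. Redundancy pushes in the opposite direction.

**Lemma 1** (Density of incoherent atoms). *If $D$ has unit-norm columns and at least twice as many columns as rows, then $\|D\|_0\ge\frac12\left(1+\frac1{\mu(D)}\right)$.*

The right-hand side is exactly the uniqueness threshold. Thus some atom has more non-zeros than the layer is allowed to use in a stripe.

**Theorem 3** (Depth under the Dictionary Sparsity Condition). *A proper model satisfying (1) has $\lambda_{i-1}\ge\lambda_i(\lambda_i+1)$ for $1<i\le L$, and*
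$$L\le\log\log(2N).$$
*For large $N$ there are such models with $L\ge\log\log N-C$.*

Read from the deepest layer outwards, the sparsity levels are at least $2,\,6,\,42,\,1806,\,3263442$. By inequality (2) in the Appendix, four layers require $N>6\cdot10^6$ and five require $N>2\cdot10^{13}$.

### B. Non-vanishing supports

Condition (1) budgets for atoms with disjoint supports. The N.V.S. property is milder: $\gamma$ has it for $D$ if the support of $D\gamma$ is the union of the supports of the atoms that $\gamma$ uses.

**Theorem 4** (Depth under the N.V.S. property). *Consider a proper model with margin $\epsilon$. Suppose that for every $i\ge2$ we have $n_i\le2n_{i-1}-1$, and each atom of $D_i$ is used by a signal whose $\gamma_i$ has the N.V.S. property. Then*
$$L\le1+\epsilon^{-1}\log N.$$
*For large $N$ there are such models with margin $1$ and $L\ge c\log N$.*

The results of this section are proved in Appendix B.

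## IV. Depth in the General Model

Dense atoms can combine into sparse vectors, as emphasized in [4]. Lemma 1 then places no constraint on the sparsity levels, which may even increase with the depth. It is no longer evident that the depth is bounded at all.

**Theorem 5** (Maximal depth of the ML-CSC model). *For all sufficiently large $N$ and all $\epsilon\in(0,1]$:*

1. $A(\lfloor cN/\log N\rfloor)\le L^*(N,0)\le A(N+4)$;
2. $cN\le L^*(N,\epsilon)\le CN^4\log(N/\epsilon)$;
3. $L^*(N,\epsilon)\ge\min\{\sqrt N\log(1/\epsilon),\,A(\lfloor N^{1/3}\rfloor)\}$.

Three remarks are in order.

1. Together, the bounds give $L^*(N,\epsilon)=\min\{N^{\Theta(1)}\log(2/\epsilon),\,A(N^{\Theta(1)})\}$, uniformly in $\epsilon$. We do not determine the exponent of $N$ at fixed margin, which lies between 1 and 4.
2. A proper model of depth $L$ has margin at most $N2^{-cL/N^4}$. Very deep models therefore exist, but they must contain a layer that is exponentially close to the coherence threshold.
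3. Some results of [1] also assume that the effective dictionary $D_1\cdots D_L$ is incoherent, in which case sphere packing gives $L=O(N)$ directly. Under layer-wise incoherence, the stability constants deteriorate geometrically with $L$, and that argument gives no bound.

We now describe the ingredients of the proof.

### A. Finiteness

The signals satisfying the first $i$ constraints form a finite union of subspaces. The next layer either keeps a subspace or breaks it into smaller ones. By the Welch bound, one subspace accounts for at most $N\sqrt{M_i}$ of the $M_i$ atoms, so subspaces must keep breaking if no atom is to be idle. Dimensions cannot decrease forever. Appendix C makes this quantitative and obtains the bound $A(N+4)$.

### B. Rigidity under a margin

To do better, we need to know when a subspace can be broken. The number of pieces must be controlled independently of $\lambda_i$ and $M_i$, since these grow with the depth.

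**Theorem 6** (Rigidity of sparse coding). *Let $D$ be a convolutional dictionary whose atoms are covered by $P$ stripes, and suppose that $(2+\epsilon)\lambda\le1+1/\mu(D)$ with $\epsilon\in(0,1]$. Let $X$ be a finite non-empty set of vectors with $\|\gamma\|^s_{0,\infty}\le\lambda$, whose images $D\gamma$ span a space $V$ of dimension at most $d$, where $d\ge1$. Put*
$$\kappa=(2Pd/\epsilon)^{CPd^2}.$$
*If no proper subspace of $V$ contains more than $|X|/\kappa$ of these images, then $D$ is injective on the span of $X$.*

In words, sparse coding is a linear map on any subspace that holds enough sparse signals in general position. One can always take $P\le N$. The proof also covers unstructured dictionaries, with $P=1$.

The hypothesis of Theorem 6 is invariant under linear isomorphisms. It therefore passes from each layer to the next without loss, however badly distances are distorted. This gives a bound in which the depth does not appear.

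**Theorem 7** (Dimension of the deep features). *In any model with margin $\epsilon$, proper or not, and at every layer $i$,*
$$\dim\operatorname{span}\{\gamma_i(x):x\in\mathcal M_\lambda\}\le(2N/\epsilon)^{CN^4}.$$

Appendix D proves both theorems and deduces the upper bound in Theorem 5(2).

### C. Building deep models

The lower bounds use a single kind of layer. It doubles the width and represents each of several prescribed vectors by a separate group of atoms.

**Lemma 2** (Doubling layer). *Let $m\ge128$, $b\le m/16$ and $0\le\vartheta\le1$. Let $a_1,\dots,a_w\in\mathbb R^m$ be unit vectors spanning at most $m/2$ dimensions, and let $b_1,\dots,b_w\in\{1,\dots,b\}$ sum to $2m$. Suppose that for $j\ne k$ we have $|a_j^Ta_k|\le\vartheta$, and that $a_j^Ta_k=0$ unless $b_j=b_k=b$.*

*Then there is an $m\times2m$ matrix $E$ with unit-norm columns, divided into groups of sizes $b_j$, such that the columns of group $j$ sum to a positive multiple of $a_j$ and*
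$$\mu(E)\le\frac{\vartheta}{b+(b-1)\vartheta}+\frac{23}{\sqrt m}.$$

For every $\vartheta<1$, the first term is below the threshold $1/(2b-1)$. Many nearly parallel vectors can thus receive disjoint supports, at the cost of a small margin. We use this to trade one subspace for many subspaces of slightly lower dimension, and we let the exchange rate increase with the depth.

**Theorem 8** (Deep proper models). *Let $N$ be sufficiently large, and let $r\ge17$ and $H\ge2$ be integers with $rH\le cN/\log N$. For every $L\le A(H-1)$ there is a proper model of depth $L$ with margin $\frac12N^{-3}4^{-L/(r-1)}$.*

In these models $m_1$ is polynomial in $N$, and every later layer has redundancy exactly two. Appendix E contains the construction and the lower bounds of Theorem 5.

### D. Summary

| Assumption on a proper model | Maximal depth |
|---|---|
| Dictionary Sparsity Condition | $\log\log N+O(1)$ |
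| N.V.S. as in Theorem 4, fixed margin | $\Theta(\log N)$ |
| Fixed margin | between $cN$ and $O(N^4\log N)$ |
| None | between $A(\lfloor cN/\log N\rfloor)$ and $A(N+4)$ |

### E. Connection to related works

The closest work is that of Aberdam, Sulam and Elad [4]. They view the intermediate constraints as analysis constraints, describe the model as a union of subspaces, and give a rank criterion for it to be non-empty. That criterion, like the sparsity propagation bounds in [1], [2], concerns a given list of dictionaries. We are not aware of an earlier bound on depth that is uniform over dictionaries and widths.

Lemma 1 is close to a result of Nelson and Nguyễn [8, Lemma 8], who obtain $\|D\|_0\ge1/(4\mu)$ when the redundancy exceeds $20\ln(1/(2\mu))$. We need a bound at redundancy two. Arguments based on many sparse signals in general position appear in dictionary identifiability [9]. There the number of signals grows with the number of possible supports, which is the dependence that Theorem 6 removes.

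The proof of Theorem 6 combines Haussler's packing bound [13] with an energy argument of the kind used in Szemerédi's regularity lemma [18]. The choice of a subspace in the proof of Theorem 7 resembles the passage to a spread subfamily in [19].

Ackermann growth is familiar for chains of polynomial ideals [11], and lexicographic descent has been used to bound chains of varieties [10]. The length estimate in Appendix C and the counting in the token game of Appendix E are standard, and we follow [12]. What is new is that incoherent convolutional layers can realize such a game, and that a margin prevents it.

## V. Conclusion

A redundant, incoherent ML-CSC model without idle atoms has a depth limit set by the length of its signals. With the sparse dictionaries of [1], this limit is three or four layers at any realistic length. Cancellations raise it to a polynomial, and giving up the margin raises it beyond every primitive recursive bound. The deep examples are extremal constructions whose sparsity levels increase with depth, and we do not propose them as practical architectures.

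Some questions remain. Is the maximal depth linear in $N$ at a fixed margin? Can the logarithm in Theorem 5(1) be removed? How do strides, pooling and approximate equalities between layers change these limits?

## Appendix

### A. Preliminaries

Call a set of atoms of layer $i$ *admissible* if it has at most $\lambda_i$ elements in each stripe. The first lemma is the usual coherence argument in its local form (cf. [3]).

**Lemma 3** (Kernel vectors are spread). *If $Dz=0$ and $R$ has at most $\ell$ elements per stripe, then*
$$\|z_{R^c}\|_1\ge\big(1+1/\mu(D)-\ell\big)\|z\|_\infty.$$

*Proof.* Take the inner product of $Dz=0$ with an atom at which $|z|$ is maximal. This shows that the stripe centered on that atom carries $\ell_1$ mass at least $(1+1/\mu(D))\|z\|_\infty$. At most $\ell\|z\|_\infty$ of this mass lies in $R$. ∎

In particular, the union of two admissible sets is linearly independent, so the representations $\gamma_i(x)$ are unique.

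The Welch bound [16] states that $M>K$ unit vectors in $\mathbb R^K$ have $\mu^2\ge\frac{M-K}{K(M-1)}$. For $M\ge2K$ this is at least $1/(2K)$. Hence in a proper model
$$\lambda_i\le2\lambda_i-1<\sqrt{2M_{i-1}}\le\sqrt{M_i}.\tag{2}$$
An admissible set thus has at most $N\sqrt{M_i}$ elements. Consequently, if $k$ admissible sets cover the atoms of layer $i$, then
$$2^iN\le M_i\le N^2k^2.\tag{3}$$

**Lemma 4** (First layer). *If $2n-1\le N$ and $4nm^2e^{-n\mu^2/2}<1$, there is a single-channel convolutional dictionary with $m$ filters of length $n$ and coherence at most $\mu$.*

*Proof.* Choose independent uniform taps $\pm n^{-1/2}$. The inner product of two different atoms is $1/n$ times a sum of at most $n$ independent signs. This includes two shifts of one filter, because each successive product involves a new tap. Apply Hoeffding's inequality and a union bound to the at most $2nm^2$ distinct inner products. ∎

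### B. Models without cancellations

*Proof of Lemma 1.* Let $D$ be $K\times M$ with coherence $\mu$, and let $a^T$ be a row with $t$ non-zeros. One entry of $Da$ is $\|a\|_2^2$, so Gershgorin's theorem gives
$$\|a\|_2^4\le\|Da\|_2^2\le(1+(t-1)\mu)\|a\|_2^2.$$
Hence $\|a\|_2^2\le1-\mu+\mu t$, which also holds for a zero row. Summing over the rows gives $M\le K(1-\mu)+\mu M\|D\|_0$. Now use $K\le M/2$. ∎

*Proof of Theorem 3.* By Lemma 1, $\|D_i\|_0\ge\lambda_i+1$, so (1) gives $\lambda_{i-1}\ge\lambda_i(\lambda_i+1)$. With (2) we get $2^{2^{L-1}}\le\lambda_1\le\sqrt{2N}$, which is the upper bound.

For the construction, set $\lambda_L=2$, $\lambda_{i-1}=4\lambda_i^2$ and $m_i=2^{i-1}\lambda_1$. All these numbers are powers of two. For $i\ge2$, let $W$ be a normalized Hadamard matrix of order $2\lambda_i$, and let $I$ be the identity of that order. Let $D_i$ act at each position as a direct sum of copies of $[W\otimes I,\ I\otimes W]$. Then $\|D_i\|_0=2\lambda_i$ and $\mu(D_i)=1/(2\lambda_i)$.

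Lemma 4 supplies $D_1$ with coherence at most $1/(2\lambda_1)$ whenever $N\ge C\lambda_1^3$. Pad the other filters with zeros to length $n_1$. Then $c_i\le2$ and (1) holds.

Every coordinate vector $\gamma_L$ generates a model signal, since $\|\gamma_{i-1}\|_0\le2\lambda_i\|\gamma_i\|_0$. The product $D_{i+1}\cdots D_L$ is onto and so has no zero row. Thus no atom is idle. Finally, $4\lambda_1=8^{2^{L-1}}$, so we may take $L\ge\log\log N-C$. ∎

*Proof of Theorem 4.* Take a densest atom of $D_i$ and a signal that uses it with the N.V.S. property. The support of this atom lies in the support of $\gamma_{i-1}$, and within a single stripe. By Lemma 1, $\lambda_{i-1}\ge(1+\epsilon/2)\lambda_i$. Hence $2(1+\epsilon/2)^{L-1}\le\sqrt{2N}$. The upper bound follows from $\log(1+\epsilon/2)\ge\epsilon/2$.

For the construction, set $\lambda_i=2\cdot6^{L-i}$ and take a prime $p\in[6^{L+1},2\cdot6^{L+1}]$. Let the channels of layer 1 be the disjoint union of the sets $G_i=\{1,\dots,\lambda_{i-1}\}\times\mathbb F_p$ for $2\le i\le L$.

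For $i\ge2$, the dictionary $D_i$ acts at each position separately and is the identity on all channels outside $G_i$. On $G_i$ it has $m_{i-1}+|G_i|$ atoms. As in [17], these are the normalized indicators of the graphs of distinct polynomials of degree at most two, and we include all constant polynomials. Then $m_i=2m_{i-1}$. There are enough polynomials because $2^Lm_1\le12^Lp\le p^3$. Two graphs share at most two points, so $\mu(D_i)\le2/\lambda_{i-1}=1/(3\lambda_i)$.

A coordinate vector $\gamma_L$ remains a coordinate vector until it meets a polynomial atom, say at layer $i$. In all shallower layers it then has $\lambda_{i-1}$ non-zeros, all in $G_i$. So it generates a model signal. The matrices $D_2,\dots,D_L$ are non-negative and have no zero rows, so there are neither cancellations nor idle atoms. Lemma 4 supplies $D_1$ with coherence at most $1/(3\lambda_1)$ once $N\ge C^L$. ∎

### C. The upper bound without a margin

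Consider a proper model. Let $\mathcal M_i$ be the set of signals satisfying its first $i$ constraints. We construct finite lists $\mathcal F_i$ of subspaces with union $\mathcal M_i$. For $i\ge1$, the map $\gamma_i(\cdot)$ will be linear on each member of $\mathcal F_i$, with values supported in one admissible set.

Start with $\mathcal F_0=\{\mathbb R^N\}$. For $V\in\mathcal F_{i-1}$ and an admissible set $S$ of layer $i$, define
$$V_S=\{x\in V:\gamma_{i-1}(x)\text{ is in the span of the atoms in }S\}.$$
This is a subspace, and $\gamma_i$ is linear on it because the atoms in $S$ are independent. If $V_S=V$ for some $S$, keep $V$. Otherwise replace $V$ by all the $V_S$, which are at most $2^{M_i}$ subspaces of smaller dimension. This defines $\mathcal F_i$.

Let $k_i=|\mathcal F_i|$. Since no atom is idle, (3) gives $M_i\le N^2k_i^2$, and this also holds for $i=0$. Since $\lambda_{i+1}\ge2$, we have $\mu(D_{i+1})<1/3$. The atoms of $D_{i+1}$ are therefore more than distance 1 apart, and comparing volumes gives $M_{i+1}\le3^{M_i}$. For any $k\ge\max(k_i,N,5)$ it follows that
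$$k_{i+1}\le k\,2^{3^{k^4}}\le F_3(k).$$
For the last step, note that $F_2(y)\ge2^y$, so $F_3(k)$ dominates six successive base-2 exponentiations of $k$. Two of them suffice for each of the maps $y\mapsto y^4$, $y\mapsto3^y$ and $y\mapsto k2^y$.

Associate with $\mathcal F_i$ the vector in $\mathbb N^{N+1}$ that counts its members of dimensions $N,N-1,\dots,0$. Discard the steps at which nothing is replaced. The remaining vectors decrease strictly in lexicographic order, and the one with index $t=0,1,\dots$ has entry sum at most $F_3^t(N+4)$.

*Claim.* If $\ell$ vectors in $\mathbb N^p$ decrease strictly in lexicographic order, and the one with index $t$ has entries at most $F_3^t(k)$, then $F_3^\ell(k)\le F_{p+3}(k)$.

For $p=0$ we have $\ell\le1$. For $p>0$, split the sequence into at most $k+1$ runs with constant first entry. By induction, a run that starts with bound $k'$ advances the bound to at most $F_{p+2}(k')$. Hence $F_3^\ell(k)\le F_{p+2}^{k+1}(k)=F_{p+3}(k)$, proving the claim.

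The claim gives $k_L\le F_{N+4}(N+4)=A(N+4)$. By (3),
$$L\le\log N+2\log A(N+4)\le A(N+4).\qquad∎$$

### D. The upper bound with a margin

We use the following form of Haussler's bound [13]. Let $\mathcal G$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ on a finite probability space. Then every $\delta$-separated subset of $\mathcal G$ in $L_1$, with $0<\delta\le1$, has at most $e(d+1)(2e/\delta)^d$ elements. The pseudo-dimension condition holds when $\mathcal G$ is obtained by applying a fixed non-decreasing function to a $d$-dimensional linear space of functions [14, Ch. 11].

*Proof of Theorem 6.* The case $V=\{0\}$ is trivial. Since $\kappa$ increases with $d$, we may assume that $d=\dim V$. Every vector in $X$ has at most $P\lambda$ non-zeros. Set
$$s=\frac\lambda{8d},\qquad\eta=\frac\epsilon{96dP},\qquad Q=e(d+1)\Big(\frac{16edP}\eta\Big)^d,\qquad\tau=\frac s{37\log Q}.$$

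**Step 1: A subset with stable support statistics.** For non-empty $Z\subseteq X$, let $\pi^Z(j)$ be the fraction of vectors in $Z$ that use atom $j$. Then $\|\pi^Z\|_2^2\le\|\pi^Z\|_1\le P\lambda$. Choose $Y\subseteq X$ to maximize $\|\pi^Y\|_2^2+\tau\log|Y|$. Comparing with $X$ gives
$$|Y|\ge2^{-P\lambda/\tau}|X|=Q^{-296dP}|X|.$$
Consider any partition of $Y$ into at most $Q$ cells $Z$, with weights $p_Z=|Z|/|Y|$. By maximality,
$$\sum_Zp_Z\|\pi^Z-\pi^Y\|_2^2=\sum_Zp_Z\big(\|\pi^Z\|_2^2-\|\pi^Y\|_2^2\big)\le\tau\sum_Zp_Z\log\frac1{p_Z}\le\frac s{37}.\tag{4}$$

Draw $\gamma^0,\dots,\gamma^d$ independently and uniformly from $Y$. We claim that they are linearly dependent with probability greater than $1/2$. Suppose otherwise. In Steps 2–4 we build a partition that violates (4).

**Step 2: Kernel vectors.** The set $R=\{j:\pi^Y(j)>2/3\}$ has at most $3\lambda/2$ elements per stripe. For each linearly independent set $I\subseteq Y$ of size $d+1$, fix a combination $z=\sum_{\gamma\in I}t_\gamma\gamma$ with $Dz=0$ and $\|z\|_\infty=1$. One exists because $\dim V=d$. For $\gamma\in I$ define
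$$u_\gamma(j)=\min\{1,|t_\gamma\gamma(j)|\}\quad(j\notin R),\qquad u_\gamma(j)=0\quad(j\in R).$$
Outside $R$ we have $|z|\le\sum_{\gamma\in I}u_\gamma$. Lemma 3 therefore gives $\sum_{\gamma\in I}\|u_\gamma\|_1\ge\lambda/2$.

Apply this to the random sample, setting $u=0$ when the sample is dependent. By symmetry,
$$\mathbb E\|u_{\gamma^0}\|_1\ge\frac{\lambda}{4(d+1)}\ge s.$$
Fix $\gamma^1,\dots,\gamma^d$ so that the conditional mean $\bar s$ is at least $s$, and let $W_0$ be their span. Each $\gamma\in Y$ now comes with a vector $u_\gamma$ and a kernel vector
$$z_\gamma=t_\gamma\gamma-f_\gamma,\qquad f_\gamma\in W_0,\qquad\|z_\gamma\|_\infty\le1.$$
For $\gamma\in W_0$ we take $t_\gamma$, $f_\gamma$ and $u_\gamma$ to be zero. The mean of $\|u_\gamma\|_1$ over $Y$ is $\bar s$.

**Step 3: Clustering.** The vectors $f_\gamma$ may be arbitrarily large. Let $\tilde f_\gamma$ be $f_\gamma$ clipped entrywise to $[-2,2]$. These vectors are supported on a common set of at most $dP\lambda$ atoms. Apply Haussler's bound to $(\tilde f_\gamma+2)/4$, with the uniform measure on that set and $\delta=\eta/(8dP)$. A maximal separated subset yields a partition of $Y$ into at most $Q$ cells such that, within each cell,
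$$\|\tilde f_\gamma-\tilde f_{\gamma'}\|_1\le\eta\lambda.\tag{5}$$

Let $\gamma,\gamma'$ lie in one cell, with supports $S,S'$. Outside $S$ we have $f_\gamma=-z_\gamma$, whose entries lie in $[-1,1]$, so $\tilde f_\gamma=-z_\gamma$ there. The same holds for $\gamma'$ outside $S'$. By (5), the kernel vector $z_\gamma-z_{\gamma'}$ has $\ell_1$ mass at most $\eta\lambda$ outside $S\cup S'$. Lemma 3 and the margin give
$$\|z_\gamma-z_{\gamma'}\|_\infty\le\eta/\epsilon.\tag{6}$$

**Step 4: The contradiction.** We always have $u_\gamma(j)\le|z_\gamma(j)+\tilde f_\gamma(j)|$. Indeed, the right side equals $|t_\gamma\gamma(j)|$ if no clipping occurs at $j$, and it is at least 1 otherwise. Also, $z_{\gamma'}+\tilde f_{\gamma'}$ vanishes outside $S'$. Subtracting it and summing over $S\setminus S'$, we obtain from (5) and (6)
$$\sum_{j\notin S'}u_\gamma(j)\le P\lambda\frac\eta\epsilon+\eta\lambda\le\frac s6.$$

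Average this over $\gamma'$ in the cell $Z$ of $\gamma$ to get $u_\gamma^T\pi^Z\ge\|u_\gamma\|_1-s/6$. Since $u_\gamma$ vanishes on $R$, we also have $u_\gamma^T\pi^Y\le\frac23\|u_\gamma\|_1$. The mean of $u_\gamma^T(\pi^Z-\pi^Y)$ over $\gamma\in Y$ is therefore at least $\bar s/3-s/6\ge\bar s/6$. By Cauchy–Schwarz and $\|u_\gamma\|_2^2\le\|u_\gamma\|_1$,
$$\sum_Zp_Z\|\pi^Z-\pi^Y\|_2^2\ge\frac{\bar s}{36}\ge\frac s{36}.$$
This contradicts (4) and proves the claim.

**Step 5: From a subset to all of $X$.** By the claim, for some $t\le d$ the vector $\gamma^t$ lies in the span of its predecessors with probability at least $1/(2d+2)$. Hence there is $X'\subseteq X$ whose span $W$ has dimension at most $d$, with
$$|X'|\ge|X|/B,\qquad B=(2d+2)Q^{296dP}.$$
Choose $C$ so that $\kappa\ge4B/\epsilon$. The subspace $DW\subseteq V$ contains more than $|X|/\kappa$ of the images, so it equals $V$. Thus $D:W\to V$ is a bijection.

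Let $\Omega$ be the union of the supports of the vectors in $W$. For $j\in\Omega$, the vectors of $W$ that vanish at $j$ are mapped to a proper subspace of $V$. So at most $|X|/\kappa\le\epsilon|X'|/4$ members of $X'$ vanish at $j$. Counting non-zeros in a stripe shows that $\Omega$ has at most $\lambda/(1-\epsilon/4)\le(1+\epsilon/3)\lambda$ elements per stripe.

Finally, given $\gamma\in X$, take $w\in W$ with $Dw=D\gamma$. The kernel vector $\gamma-w$ has at most $(2+\epsilon/3)\lambda$ non-zeros per stripe, so it is zero by Lemma 3. Hence $X\subseteq W$. ∎

*Proof of Theorem 7.* Take $\kappa$ from Theorem 6 with $P=d=N$. Let $\mathcal X\subseteq\mathcal M_\lambda$ be a non-empty set of signals whose representations $\gamma_i(x)$ are linearly independent. Choose a subspace $V\subseteq\mathbb R^N$ that maximizes $|\mathcal X\cap V|\kappa^{-\dim V}$, and put $\mathcal Y=\mathcal X\cap V$. Every proper subspace of $V$ contains at most $|\mathcal Y|/\kappa$ points of $\mathcal Y$. In particular, $\mathcal Y$ spans $V$.

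We show by induction on $j$ that $D_1\cdots D_j$ maps the span of $\gamma_j(\mathcal Y)$ bijectively onto $V$. This is trivial for $j=0$. If it holds for $j-1$, then $\gamma_{j-1}(\mathcal Y)$ is a linearly isomorphic copy of $\mathcal Y$. Theorem 6 then applies to $D_j$ and $X=\gamma_j(\mathcal Y)$, which completes the step.

At $j=i$, linear independence gives $|\mathcal Y|=\dim V$. By the choice of $V$,
$$|\mathcal X|\kappa^{-N}\le(\dim V)\,\kappa^{-\dim V}\le1.$$
Hence $|\mathcal X|\le\kappa^N$, which is the stated bound. ∎

*Upper bound in Theorem 5(2).* Select a basis of the span of the vectors $\gamma_L(x)$ from among these vectors. Since no atom is idle, the supports of the basis vectors cover layer $L$. By (3), $2^L\le N\kappa^{2N}$, so $L\le CN^4\log(N/\epsilon)$. ∎

### E. Constructions

*Proof of Lemma 2.* Choose a power of four $t$ with $m/8<t\le m/2$, so that $t\ge64$. Choose a $t$-dimensional subspace orthogonal to all the $a_j$. By [15], it contains $t/2+1\ge33$ orthonormal bases such that vectors from different bases have inner product $\pm t^{-1/2}$.

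Assign to group $j$ a set of $b_j$ unused vectors $f_{j,l}$ from a single basis, opening a new basis when the current one has too few left. A closed basis has supplied more than $t/2>m/16$ vectors, so at most 32 bases are needed. Let $\bar f_j$ be the mean of the $f_{j,l}$, and define the columns
$$\phi_{j,l}=\alpha_ja_j+\beta_j(f_{j,l}-\bar f_j).$$
Put $\mu_0=\vartheta/(b+(b-1)\vartheta)$, and choose positive coefficients with
$$(\alpha_j^2,\beta_j^2)=\begin{cases}(1/b_j,\ 1)&\text{if }b_j<b,\\[2pt] \big(1/(b+(b-1)\vartheta),\ 1+\mu_0\big)&\text{if }b_j=b.\end{cases}$$

In both cases $\|\phi_{j,l}\|_2^2=\alpha_j^2+\beta_j^2(1-1/b_j)=1$, and the group sums to $b_j\alpha_ja_j$. Two columns of one group have inner product $1-\beta_j^2\in\{0,-\mu_0\}$. For columns of different groups, the components along $a_j$ and $a_k$ contribute at most $\mu_0$ in absolute value. The remaining components contribute at most $4\beta_j\beta_k/\sqrt t\le8/\sqrt t\le23/\sqrt m$. ∎

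*Lower bound in Theorem 5(2).* Let $w=2^{\lfloor c'N\rfloor}$, $m_i=2^iw$ and $\lambda_i=2^i$. For a small constant $c'>0$, Lemma 4 with $n=\lfloor N/2\rfloor$ gives $D_1$ with coherence at most $1/5$. Divide the channels of layer 1 into $w$ pairs.

For $i\ge2$, apply Lemma 2 to the $w$ normalized group indicators of layer $i-1$, with $\vartheta=0$ and all $b_j=b=2^i$. Let $D_i$ apply the resulting matrix at each position. As long as $2^i\le w/10^4$,
$$\mu(D_i)\le\frac{23}{\sqrt{2^{i-1}w}}\le\frac1{3\lambda_i}.$$
A group indicator at the last layer, placed at any position, generates a multiple of the corresponding indicator at every layer. These signals use all atoms. We obtain a proper model with margin 1 and depth $\log w-O(1)$. ∎

*Proof of Theorem 8.* Put $d=r(H+1)$, which is at most $N$.

**Step 1: A token game.** Tokens have ranks in $\{0,\dots,H\}$. Start with one token of rank $H$, a stock of $rH$ tokens of rank 0, and a counter $k=rH$.

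A *round* selects a token of smallest positive rank $h$. It lasts $r$ *steps*, each of which burns one token of rank 0. At its end, the selected token is replaced by $k+1$ tokens of rank $h-1$, and $k$ increases by one. The game ends when no token of positive rank remains.

The stock never runs out. A round of rank $h\ge2$ is followed by one of rank $h-1$, so any $H$ consecutive rounds include one of rank 1. That round supplies at least $rH$ tokens, enough for the next $H$ rounds.

Reducing a token of rank $h$ entirely to rank 0 raises the counter from $k$ to at least $F_{h-1}(k)$. This is clear for $h=1$. For $h>1$, its $k+1$ children are reduced in succession, which gives at least $F_{h-2}^{k+1}(k)=F_{h-1}(k)$. Since $F_{H-1}(rH)\ge2rH$, the number of steps is at least
$$r\big(F_{H-1}(rH)-rH\big)\ge F_{H-1}(rH)\ge A(H-1).$$

Number the first $L-1$ steps $i=2,\dots,L$. Step $i$ will define layer $i$. During it, $k\le N+i/r$.

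**Step 2: Nodes and faces.** We construct sets of *nodes* $\mathcal N_1\subset\dots\subset\mathcal N_L$. Each level has distinguished subsets called *faces*, which include all singletons. For $i\ge2$, each $v\in\mathcal N_i$ has a unit vector $a_v\in\mathbb R^{\mathcal N_{i-1}}$. For an old node, $a_v$ is the coordinate vector $e_v$.

Let $|\mathcal N_1|=2N^{24}$. Inside $\mathcal N_1$ choose, all disjoint, $r$-tuples $U_1,\dots,U_H$, an $r$-tuple for each initial token, and a spare node $o$. We identify each token with its tuple. Between rounds, the faces are the singletons and the sets
$$U_1\cup\dots\cup U_h\cup T\qquad(T\text{ an unburnt token of rank }h).$$

Consider a round that selects $T=(v_1,\dots,v_r)$ of rank $h$, and write $U_h=(u_1,\dots,u_r)$. Its $s$-th step, which burns a token $T'$, adds two kinds of nodes:

- $k$ nodes $v_s^1,\dots,v_s^k$, with vectors in the plane spanned by $e_{u_s}$ and $e_{v_s}$. We also write $v_s^0=v_s$.
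- $q$ nodes with vectors in $\mathbb R^{T'}$.

The number $q$ and the vectors are chosen in Step 3. The new nodes, together with $u_s$, $v_s$ and the nodes of $T'$, are the *heavy* nodes of this level.

After the step, the faces are the singletons, the faces of the other unburnt tokens, and the sets
$$\Phi_s^j=U_1\cup\dots\cup U_{h-1}\cup\{v_1^j,\dots,v_s^j\}\cup\{u_t,v_t:t>s\},\qquad0\le j\le k.$$
For $s=0$ this formula gives the face of $T$. For $s=r$ it gives the faces of the $k+1$ new tokens $(v_1^j,\dots,v_r^j)$. The construction has two properties.

- **(P1)** A face has at most $d$ nodes, of which at most one is heavy. The node $o$ lies only in its singleton.
- **(P2)** For each face of level $i$, the vectors $a_v$ of its nodes are all supported in a single face of level $i-1$.

To check (P2), use $\Phi_{s-1}^j$ for $\Phi_s^j$ and for the singleton $\{v_s^j\}$, and use $T'$ for the other new singletons. All remaining faces are unchanged.

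**Step 3: Sizes and angles.** Set $m_i=2^{i+1}N^{24}$. Each node of level $i$ will own a group of channels of layer $i$. At level 1, every node owns two channels. For $i\ge2$ put
$$m=m_{i-1}=2^iN^{24},\qquad b=\lfloor m^{1/4}\rfloor,\qquad\theta=N^{-3}4^{-i/(r-1)}.$$
Since $r\ge17$, we have $\theta\ge m^{-1/8}$.

Give $b$ channels to each heavy node, between 1 and $b$ channels to $o$, and one channel to every other node. Assume inductively that $|\mathcal N_{i-1}|\le m/2$. With $q=0$ and one channel for $o$, the total is at most $m/2+(k+2+r)b\le2m$. We can therefore choose $q$ and the size of $o$ so that the total is exactly $2m=m_i$. There are at most $2m/b$ heavy nodes. Thus $|\mathcal N_i|\le m/2+2m/b\le m_i/2$, which continues the induction.

Next we choose the new vectors so that distinct heavy nodes satisfy $|a_v^Ta_{v'}|\le1-\theta$. Extend the standard basis of $\mathbb R^p$ to a maximal set of unit vectors with this property. The caps of Euclidean radius $\sqrt{2\theta}$ around these vectors and their negatives cover the sphere. A cap of Euclidean radius $\rho$ has normalized measure at most $\rho^{p-1}$. The set therefore has at least $\frac12(2\theta)^{-(p-1)/2}$ elements. For $p=2$ and $p=r$ this gives, for large $N$,
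$$\tfrac12(N^3/2)^{1/2}\,2^{i/(r-1)}\ge k+2,\qquad \tfrac12(N^3/2)^{(r-1)/2}\,2^i\ge\frac m{512}\ge\frac{2m}b.$$
These are enough vectors for the plane and for $\mathbb R^{T'}$, respectively. The two spaces are orthogonal, and the vector of a node that is not heavy is orthogonal to all the others.

**Step 4: The dictionaries.** Let $J_i$ be the isometry that sends $e_v$ to the normalized indicator of the channels of $v$ in layer $i$. Apply Lemma 2 to the vectors $J_{i-1}a_v$, with the group sizes above and $\vartheta=1/(1+\theta)\ge1-\theta$. We obtain a matrix $E_i$ such that
$$E_iJ_ie_v\text{ is a positive multiple of }J_{i-1}a_v.\tag{7}$$

Here $1/\mu_0=(2+\theta)b-1\le3b$. Using $1/(x+y)\ge1/x-y/x^2$ and $b^2\le\sqrt m$, we get
$$1+\frac1{\mu(E_i)}\ge(2+\theta)b-207\ge\Big(2+\frac\theta2\Big)(b+d).$$
The last inequality holds because $\theta b\ge m^{1/8}/2\ge N^3/2$, while $d\le N$. Set $\lambda_i=b+d$. Layer $i$ then has margin $\theta/2$.

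For $i\ge3$, let $D_i$ apply $E_i$ at each position. Lemma 4 gives $D_1$ with $m_1$ filters of length $n_1=O(\log N)$ and coherence at most $1/5$. Set $\lambda_1=2$, so that layer 1 has margin 1.

It remains to spread the faces of level 1 over different stripes. Label the nodes of $U_1,\dots,U_H$ by $0,\dots,rH-1$. Label the $t$-th node of every initial token by $rH+t-1$, and all other nodes by 0. The nodes of any face then have distinct labels.

Let $D_2$ apply $E_2$ at each position and then shift each output channel by $2n_1$ times the label of its node. For a suitable $c$ we have $2n_1d\le N$. Thus $D_2$ is a convolutional dictionary with the same coherence as $E_2$, and different nodes of one face never share a stripe of layer 1.

**Step 5: No atom is idle.** For $v\in\mathcal N_L$, let $\gamma_L$ equal $J_Le_v$ at one position and zero elsewhere. By (7) and (P2), each $\gamma_i$ with $i\ge2$ is supported at that position, on the channels of one face. By (P1), it has at most $\lambda_i$ non-zeros. The vector $\gamma_1$ is supported on the shifted channels of one face, so it has at most two non-zeros per stripe. The resulting signal belongs to $\mathcal M_\lambda$.

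If $v\in\mathcal N_i$, then $v$ is an old node at all later levels. By (7), this signal uses every channel of $v$ in layer $i$. Varying $v$ and the position covers all atoms. The model is therefore proper, with margin $\frac12N^{-3}4^{-L/(r-1)}$. ∎

*Remaining bounds in Theorem 5.* The lower bound in part 1 is Theorem 8 with $r=17$ and $H$ as large as permitted.

For part 3, if $\epsilon\ge N^{-7}$, the bound $cN$ from part 2 already suffices. Otherwise take $r=\lceil8\sqrt N\rceil+1$ and $H=\lfloor N^{1/3}\rfloor+1$, and let $L$ be the claimed minimum rounded up. Then $L\le A(H-1)$ and $L\le2\sqrt N\log(1/\epsilon)$. Both $\frac12N^{-3}$ and $4^{-L/(r-1)}$ are at least $\sqrt\epsilon$, so Theorem 8 gives a proper model of depth $L$ with margin $\epsilon$. ∎
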